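# Graphon Filters Driven by Noise: The Excess Power of Very Large Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph filters converge to graphon filters when their inputs converge in $L_2$. White noise and the Gaussian Markov random fields built from it are not such inputs. We study the response to Gaussian white noise along convergent sequences of simple graphs, for Lipschitz filter functions $h$ with $h(0)=0$. If $|h(\lambda)/\lambda|$ has a limit at zero, the rescaled output is asymptotically the graphon output plus nodewise Gaussian noise of explicit variance. We characterize the filters and graphons for which the output power converges along every sequence. For filters with one-sided derivatives at zero, we find the exact interval of possible limits. For $h(\lambda)=\max(\lambda,0)$, no algorithm can approximate the largest limit to a prescribed accuracy on all rational stochastic block models. The main tool is a rounding theorem: the deviation of a simple graph from a block model can imitate, after replication and rescaling, the spectrum of any real symmetric matrix with the right block energies.**

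***Index Terms*—graphons, graph filters, stationary graph signals, square energies, uncomputability**

## I. Introduction

Graphon filters allow one design to serve a whole family of large graphs. Ruiz, Chamon and Ribeiro [1] showed that, when graphs converge to a non-derogatory graphon and their signals converge in $L_2$, the outputs of a Lipschitz filter converge as well. Later work removed the spectral assumption, covered continuous filters and supplied rates [2]–[4].

The first experiment in [1] uses a different kind of signal, a Gaussian Markov random field (GMRF). Like other stationary graph processes [5], a GMRF is filtered white noise, and white noise has no $L_2$ limit. The results above rest on the operator norm, whereas the response to noise is governed by the Hilbert–Schmidt norm. Graphs need not converge in that norm. We therefore ask whether a graphon predicts the noise response of the graphs that converge to it and, when it does not, which responses can occur.

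We consider simple graphs, Gaussian white input, and Lipschitz filter functions with $h(0)=0$. The answer depends on the edge variance $\mathbf W(1-\mathbf W)$ and on the behavior of $h$ near zero.

- If $|h(\lambda)/\lambda|$ converges at zero, the output has a universal limit. It differs from the graphon output by an explicit noise term (Theorem 2).
- Otherwise, the output power fails to converge along some sequence, with two exceptions that we identify exactly (Theorem 3).
- If $h$ has one-sided derivatives at zero, the possible limits of the power form an interval given by a matrix optimization problem (Theorem 4).
- For $h(\lambda)=\max(\lambda,0)$ and rational block models, that interval cannot be computed to a prescribed accuracy (Theorem 5).

Theorem 2 is elementary, and the loss of Hilbert–Schmidt norm behind it is familiar from the theory of random-free graphons [6]. The other results require knowing where in the spectrum the lost energy can lie. The closest work we know concerns the sums of squares of the positive and of the negative eigenvalues of a graph. Their ratio is bounded through the chromatic number [7] and the vector chromatic number [8], and special strongly regular graphs make it very unbalanced [9]. We determine the asymptotic range of these sums for every limit graphon. The reason this is possible is Theorem 1, which shows that having entries in $\{0,1\}$ imposes no constraint on this range beyond the block energies.

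The proof of Theorem 1 adapts the quadratic-form construction of unbiased bases [10] and the Maiorana–McFarland construction [11], and joins them with a hypergraph matching theorem [12]. Theorem 5 uses the completely positive semidefinite cone [13], its relation to nonlocal games [14], and $\mathrm{MIP}^*=\mathrm{RE}$ [15]. It differs from the undecidability of homomorphism density inequalities [16], where extremal values can still be approximated. We illustrate the results on models from [1].

## II. Preliminary definitions

### A. Graphs, graphons and spectra

A graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[0,1]$, with integral operator $T_{\mathbf W}$. It is a *stochastic block model* (SBM) if it equals a constant $p_{ab}$ on each $I_a\times I_b$, where $I_1,\dots,I_q$ partition $[0,1]$ and have measures $\mu_a>0$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm, which is the $L_2$ norm of the kernel.

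A simple graph $\mathbf G_n$ with $n$ nodes and adjacency matrix $\mathbf S_n$ induces a $\{0,1\}$-valued graphon $\mathbf W_n$ on the regular partition. As $n\to\infty$, the graphs converge to $\mathbf W$ in homomorphism densities if and only if they can be labeled so that $\|T_{\mathbf W_n}-T_{\mathbf W}\|\to0$ [17, Thm. 11.59], [6, Lemma E.6]. We always use such labels.

For a self-adjoint Hilbert–Schmidt operator $A$, index the eigenvalues by $j\in\mathbb Z\setminus\{0\}$ according to sign and decreasing modulus, padding with zeros. Set

$$s^\pm(A)=\sum_{j\ge1}\lambda_{\pm j}(A)^2,\qquad \operatorname{dist}(A,B)^2=\sum_j\big(\lambda_j(A)-\lambda_j(B)\big)^2 .$$

This ordering matches the two spectra optimally, so $\operatorname{dist}^2$ is subadditive over direct sums. The Hoffman–Wielandt inequality gives $\operatorname{dist}(A,B)\le\|A-B\|_2$. In particular, $\sqrt{s^\pm}$ is 1-Lipschitz for $\|\cdot\|_2$.

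### B. Filtered white noise on graphs

Throughout, $h:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $h(0)=0$. A constant term would only add a multiple of the input. Expanding in eigenbases of $A$ and $B$ gives

$$\|h(A)-h(B)\|_2\le L\|A-B\|_2. \tag{1}$$

For $\mathbf w_n\sim\mathcal N(\mathbf 0,\mathbf I)$, the *noise response* and its *power* are

$$\mathbf y_n=\sqrt n\,h(\mathbf S_n/n)\mathbf w_n,\qquad \frac1n\,\mathbb E|\mathbf y_n|^2=\|h(T_{\mathbf W_n})\|_2^2. \tag{2}$$

Without the factor $\sqrt n$, the power would always tend to zero.

## III. Graphon noise and excess power

Let $B$ be a Brownian motion on $[0,1]$. For a Hilbert–Schmidt operator $A$, write $(A\dot B)(u)=\int A(u,v)\,dB(v)$, so that $\mathbb E\|A\dot B\|_{L_2}^2=\|A\|_2^2$. Take $\mathbf w_n$ to be the normalized increments of $B$. The step function induced by $\mathbf y_n$ and the output of the graphon filter are then

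$$\gamma_n=h(T_{\mathbf W_n})\dot B,\qquad \gamma=h(T_{\mathbf W})\dot B .$$

Their difference will be described by

$$\sigma^2(u)=\int_0^1\mathbf W(u,v)\big(1-\mathbf W(u,v)\big)\,dv,\qquad \nu=\int_0^1\sigma^2(u)\,du .$$

**Definition 1** (Excess power)**.** The set $\mathcal X(h,\mathbf W)$ consists of the limit points of $\|h(T_{\mathbf W_n})\|_2^2-\|h(T_{\mathbf W})\|_2^2$ over all sequences of simple graphs converging to $\mathbf W$.

Every $\{0,1\}$-valued graphon is an $L_2$ limit of graphons induced by simple graphs with $n=1,2,\dots$ nodes. By (1) and diagonal arguments, we obtain three facts.

- **(F1)** In Definition 1, the $\mathbf W_n$ may be arbitrary $\{0,1\}$-valued graphons converging to $\mathbf W$ in operator norm.
- **(F2)** The power converges along every sequence if and only if $\mathcal X(h,\mathbf W)$ is a single point.
- **(F3)** If $\mathbf W^{(i)}\to\mathbf W$ in $L_2$ and $e_i\in\mathcal X(h,\mathbf W^{(i)})$ tend to $e$, then $e\in\mathcal X(h,\mathbf W)$.

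The first lemma shows that a filter acts separately on the graphon and on the deviation from it.

**Lemma 1** (Splitting)**.** Let the $\mathbf W_n$ be $\{0,1\}$-valued, let $D_n=T_{\mathbf W_n}-T_{\mathbf W}$, and assume $\|D_n\|\to0$.

(a) We have $\|h(T_{\mathbf W_n})-h(T_{\mathbf W})-h(D_n)\|_2\to0$, and the excess power equals $\|h(D_n)\|_2^2+o(1)$.

(b) For every measurable $J$, $\int_J(\mathbf W_n-\mathbf W)^2\,dv\to\int_J\mathbf W(1-\mathbf W)\,dv$ in $L_1(du)$.

*Proof.* (a) Let $\Pi$ project onto finitely many eigenfunctions of $T=T_{\mathbf W}$, with $\|T-\Pi T\|_2\le\varepsilon$. Put $D_n'=(I-\Pi)D_n(I-\Pi)$. Since $\Pi$ has finite rank, $\|D_n-D_n'\|_2\to0$. The operators $\Pi T$ and $D_n'$ act on orthogonal subspaces, so $h(\Pi T+D_n')=h(\Pi T)+h(D_n')$. By (1), the first expression in (a) has upper limit at most $2L\varepsilon$.

The operators $h(D_n)$ are bounded in $\|\cdot\|_2$ and tend to zero in $\|\cdot\|$. Their Hilbert–Schmidt inner products with $h(T)$ therefore tend to zero, which gives the second claim.

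(b) Since $\mathbf W_n^2=\mathbf W_n$,

$$(\mathbf W_n-\mathbf W)^2=\mathbf W(1-\mathbf W)+(1-2\mathbf W)(\mathbf W_n-\mathbf W).$$

For every fixed $L_2$ kernel $K$, we have $\int K(u,v)D_n(u,v)\,dv\to0$ in $L_1$. This is immediate for $K=f\otimes g$ and follows in general by density. Take $K=(1-2\mathbf W)\mathbb 1_J(v)$. $\square$

Thus the graphon fixes the energy of $D_n$ on each block. We now consider all real matrices with those energies.

**Definition 2** (Profiles and realizations)**.** The *profile* of $\mathbf W$ on a partition $I_1,\dots,I_q$ is the matrix $V_{ab}=\int_{I_a\times I_b}\mathbf W(1-\mathbf W)$. For an SBM, "its profile" refers to its own partition. A *realization* of a symmetric nonnegative matrix $\mathbf V$ is a real symmetric block matrix $\mathbf E=(\mathbf E_{ab})$, with blocks of any finite sizes, such that $\|\mathbf E_{ab}\|_2^2=V_{ab}$. Define

$$\delta(\mathbf V)=\inf_{\mathbf E}s^-(\mathbf E),$$

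and let $\delta(\mathbf W)$ be the supremum of $\delta(\mathbf V)$ over the profiles of $\mathbf W$ on all finite measurable partitions.

Blockwise direct sums of realizations realize sums of matrices. Rescaling the blocks of a realization, and filling zero blocks where needed, shows that

$$\Big(\sqrt{\delta(\mathbf V)}-\sqrt{\delta(\mathbf V')}\Big)^2\le\sum_{a,b}|V_{ab}-V'_{ab}| . \tag{3}$$

Hence $\delta(\mathbf W)$ is continuous in $L_1$.

Let $\mathbf E^{[M]}$ denote the direct sum of $M$ copies of $\mathbf E/\sqrt M$. It has the same block energies as $\mathbf E$, and its operator norm tends to zero. The following theorem is proved in the Appendix.

**Theorem 1** (Spectral rounding)**.** Let $\mathbf W$ be an SBM and $\mathbf E$ a realization of its profile. There are $\{0,1\}$-valued graphons $\mathbf U_M$ such that

$$\lim_{M\to\infty}\operatorname{dist}\big(T_{\mathbf U_M}-T_{\mathbf W},\,\mathbf E^{[M]}\big)=0 .$$

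In particular, $\|T_{\mathbf U_M}-T_{\mathbf W}\|\to0$.

To apply this to filters, call $\varphi$ a *tangent* of $h^2$ if it is a locally uniform limit of $h(\tau\lambda)^2/\tau^2$ along some sequence $\tau\downarrow0$. By the Arzelà–Ascoli theorem, every such sequence has a subsequence that yields a tangent. Tangents are continuous and satisfy $0\le\varphi(\lambda)\le L^2\lambda^2$.

**Corollary 1.** Suppose the profile of an SBM $\mathbf W$ is a finite sum $\sum_i m_i\mathbf V_i$ with $m_i\ge0$, and $\mathbf E_i$ realizes $\mathbf V_i$. Then $\sum_i m_i\operatorname{tr}\varphi(\mathbf E_i)\in\mathcal X(h,\mathbf W)$ for every tangent $\varphi$.

*Proof.* Fix an integer $Q$. Form the direct sum of $\lfloor Qm_i\rfloor$ copies of each $\mathbf E_i/\sqrt Q$. Complete it to a realization $\mathbf E$ of the profile with a summand of squared norm $O(1/Q)$. If $\varphi$ arises along $\tau_j$, choose integers $M_j$ with $QM_j\tau_j^2\to1$. Since $h$ is Lipschitz,

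$$\|h(\mathbf E^{[M_j]})\|_2^2=\sum_i m_i\operatorname{tr}\varphi(\mathbf E_i)+O(1/Q)+o(1).$$

The map $A\mapsto\|h(A)\|_2$ is $L$-Lipschitz for $\operatorname{dist}$. Apply Theorem 1, Lemma 1(a) and (F1), and then let $Q\to\infty$ using (F3). $\square$

## IV. Convergence of noise responses

### A. When the response converges

We begin in the vertex domain.

**Theorem 2** (Limit of the vertex response)**.** Let simple graphs $\mathbf G_n$ converge to $\mathbf W$, and assume $|h(\lambda)/\lambda|\to c$ as $\lambda\to0$. Then $\mathbb E\|\gamma_n-\gamma\|_{L_2}^2\to c^2\nu$. Moreover, for every bounded continuous $\Phi$,

$$\int_0^1\Phi\big(u,\gamma_n(u)\big)\,du\ \longrightarrow\ \int_0^1\mathbb E_Z\,\Phi\big(u,\gamma(u)+c\,\sigma(u)Z\big)\,du \tag{4}$$

in probability, where $Z$ is an independent standard Gaussian.

*Proof.* By Lemma 1(a), we may replace $\gamma_n$ by $\gamma+R_n$, where $R_n=h(D_n)\dot B$. The covariance operator $h(D_n)^2$ differs from $c^2D_n^2$ by $o(1)$ in trace norm. For every measurable $I$,

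$$\int_I\operatorname{Var}R_n(u)\,du=\operatorname{tr}\big(\mathbb 1_Ih(D_n)^2\big).$$

Lemma 1(b) therefore gives $\operatorname{Var}R_n\to c^2\sigma^2$ in $L_1$, which proves the first claim.

The covariance kernel $C_n$ of $R_n$ has $L_2$ norm at most $L^2\|D_n\|\,\|D_n\|_2\to0$. By Gaussianity, the covariance of $e^{isR_n(u)}$ and $e^{isR_n(v)}$ has modulus at most $s^2|C_n(u,v)|$. Hence, for deterministic $g\in L_2$,

$$\int_0^1g(u)\Big(e^{isR_n(u)}-e^{-s^2c^2\sigma^2(u)/2}\Big)du\to0$$

in probability. The bracket is bounded, so approximation by finitely valued random elements extends this to random $g\in L_2$. Taking $g(u)=e^{is'u+is\gamma(u)}$ proves convergence of the characteristic functions of the random measures in (4), and hence (4). $\square$

The limiting histogram has second moment $\|\gamma\|_{L_2}^2+c^2\nu$. When $c^2\nu>0$, no relabeling of the nodes makes the outputs converge to $\gamma$.

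The hypothesis on $h$ is nearly necessary. Call the edge variance *bipartite* if, for some measurable $I$, $\mathbf W(1-\mathbf W)$ vanishes almost everywhere on $I\times I$ and on $I^c\times I^c$. A graphon is bipartite in this sense exactly when every odd cycle has homomorphism density zero in it [18].

**Theorem 3** (Convergence of the output power)**.** Let $h$ be Lipschitz with $h(0)=0$. The power converges along every sequence of simple graphs tending to $\mathbf W$ if and only if one of the following holds:

(i) $\mathbf W$ is $\{0,1\}$-valued almost everywhere;

(ii) the edge variance is bipartite and $\big(h(\lambda)^2+h(-\lambda)^2\big)/\lambda^2$ has a limit at zero;

(iii) $|h(\lambda)/\lambda|$ has a limit at zero.

*Proof.* Lemma 1 gives $\|D_n\|_2^2\to\nu$, so (i) and (iii) suffice. In case (ii), the two diagonal blocks of $D_n$ tend to zero in $\|\cdot\|_2$. The remaining operator has symmetric spectrum, so $\|h(D_n)\|_2^2$ again converges.

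Conversely, assume that $\nu>0$ and that $\mathcal X(h,\mathbf W)$ is a single point. Let $\varphi$ be a tangent.

*Single edges.* Take the adjacency matrix of one edge, and place its two nodes in arbitrary, possibly equal, blocks. Every profile is a nonnegative combination of the matrices realized in this way. Corollary 1 and (F3) give

$$\tfrac{\nu}{2}\big(\varphi(1)+\varphi(-1)\big)\in\mathcal X(h,\mathbf W).$$

This number cannot depend on $\varphi$, so the limit in (ii) exists. Call it $2c^2$. If the edge variance is bipartite, we are done. Otherwise, some odd cycle, of length $l$, has density $t>0$ in $\mathbf W(1-\mathbf W)$. It remains to show that the odd function $\varphi_0(\lambda)=\varphi(\lambda)-c^2\lambda^2$ vanishes.

*Odd cycles.* Let $\mathbf C\ne\mathbf 0$ be the adjacency matrix of an $l$-cycle with real edge weights. On an SBM, place its nodes in blocks $a_1,\dots,a_l$ and give this placement the weight

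$$\|\mathbf C\|_2^{-2}\prod_{j=1}^l\mu_{a_j}\,p_{a_ja_{j+1}}(1-p_{a_ja_{j+1}}),\qquad a_{l+1}=a_1 .$$

The weighted sum of the realized matrices is entrywise at most the profile. Fill the remainder with single edges. Corollary 1, followed by approximation of $\mathbf W$ by SBMs, yields

$$c^2\nu+t\,\|\mathbf C\|_2^{-2}\operatorname{tr}\varphi_0(\mathbf C)\in\mathcal X(h,\mathbf W).$$

Hence $\operatorname{tr}\varphi_0(\mathbf C)=0$ for every weighted $l$-cycle.

*Conclusion.* For $\rho\in C_c^\infty(0,\infty)$, put $f(\lambda)=\int\varphi_0(s\lambda)\rho(s)\,ds$. This function is odd and $C^1$, satisfies $|f'(\lambda)|\le C|\lambda|$ on $\mathbb R$, and has $\operatorname{tr}f(\mathbf C)=0$ for every weighted $l$-cycle.

Any symmetric set $\Sigma$ of $l$ distinct reals is the spectrum of a weighted path $\mathbf J$ with positive weights, namely the Jacobi matrix of the uniform measure on $\Sigma$. Close the path with an edge of weight $w$ and differentiate the trace at $w=0$. This gives $[f'(\mathbf J)]_{1l}=0$. That entry is the product of the path weights times the divided difference of $f'$ on $\Sigma$.

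Write $f'(\lambda)=g(\lambda^2)$. The divided difference of $g$ then vanishes on $0$ together with any $(l-1)/2$ distinct positive points. Varying one point shows that $g$ is a polynomial. The linear bound on $f'$ forces $f=0$. Since $\rho$ was arbitrary, $\varphi_0=0$. This holds for every tangent, which proves (iii). $\square$

### B. The range of possible limits

When $h$ has a corner at zero, the limit depends on how the energy $\nu$ is divided between positive and negative frequencies.

**Theorem 4** (All limits of the output power)**.** Let $h$ be Lipschitz with $h(0)=0$, and suppose $h(\lambda)/\lambda\to c_\pm$ as $\lambda\to0^\pm$. For every graphon,

$$\mathcal X(h,\mathbf W)=\big\{c_+^2e+c_-^2(\nu-e)\ :\ \delta(\mathbf W)\le e\le\nu-\delta(\mathbf W)\big\}. \tag{5}$$

For an SBM with profile $\mathbf V$, we have $\delta(\mathbf W)=\delta(\mathbf V)$.

*Proof.* By Lemma 1, the excess power is $c_+^2s^+(D_n)+c_-^2s^-(D_n)+o(1)$, and $s^+(D_n)+s^-(D_n)\to\nu$. Fix a partition with profile $\mathbf V$. Compress $\pm D_n$ to large finite-dimensional subspaces of the $L_2(I_a)$, with error $o(1)$ in $\|\cdot\|_2$. By Lemma 1(b), the compressions realize matrices tending to $\mathbf V$. By (3), $\liminf s^\pm(D_n)\ge\delta(\mathbf V)$. Taking the supremum over partitions proves the inclusion $\subseteq$.

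Now let $\mathbf W$ be an SBM with profile $\mathbf V$, and let $s^-(\mathbf E)$ be nearly minimal. Apply Corollary 1 to $\mathbf V=m\mathbf V+(1-m)\mathbf V$, with realizations $\mathbf E$ and $-\mathbf E$ and $0\le m\le1$. By (F3), every $e\in[\delta(\mathbf V),\nu-\delta(\mathbf V)]$ occurs. For $h=\max(\lambda,0)$, comparison with the first inclusion gives $\delta(\mathbf W)=\delta(\mathbf V)$. The general case follows from (F3) and the continuity of $\delta$. $\square$

A matrix is *completely positive semidefinite* (cpsd) if $V_{ab}=\operatorname{tr}(X_aX_b)$ for positive semidefinite matrices $X_a$ of some finite size [13]. Real and complex $X_a$ give the same cone.

**Lemma 2.** We have $\delta(\mathbf V)=0$ if and only if $\mathbf V$ is a limit of cpsd matrices.

*Proof.* A positive semidefinite realization has the form $\mathbf E_{ab}=C_a^{\mathsf T}C_b$. It satisfies $\|\mathbf E_{ab}\|_2^2=\operatorname{tr}(X_aX_b)$ with $X_a=C_aC_a^{\mathsf T}$. Conversely, one can take $C_a=X_a^{1/2}$. So the cpsd matrices are exactly those with a positive semidefinite realization, and (3) gives one direction. For the other, if $s^-(\mathbf E)$ is small, the positive part of $\mathbf E$ realizes a nearby cpsd matrix. $\square$

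This cone also describes quantum strategies [14]. In a *nonlocal game*, two players receive questions $x,y$ from disjoint finite sets and return answers $a,b$, which a given predicate accepts or rejects. By the Schmidt decomposition, the finite-dimensional quantum strategies are those with answer probabilities

$$\operatorname{tr}(A_{xa}KA_{yb}K),\qquad K\succeq0,\quad\|K\|_2=1,\quad A_{xa}\succeq0,\quad\sum_aA_{xa}=I. \tag{6}$$

The *value* is the supremum of the winning probability over these strategies. By [15], one can compute from each Turing machine a game whose value is $1$ if the machine halts and at most $1/2$ otherwise.

**Theorem 5** (Uncomputability of the largest limit)**.** Let $h(\lambda)=\max(\lambda,0)$. No algorithm takes an SBM with rational block sizes and edge probabilities, together with a rational $\varepsilon>0$, and always returns $\max\mathcal X(h,\mathbf W)$ to within $\varepsilon$.

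*Proof.* By Theorem 4, the maximum is $\nu-\delta(\mathbf W)$. After scaling, any rational symmetric nonnegative matrix can be effectively approximated by profiles of rational SBMs. By homogeneity and (3), the supposed algorithm would approximate $\delta(\mathbf V)$ for all such matrices.

Given a game, let $\mathcal Q$ be the rational polytope of symmetric nonnegative matrices, indexed by the question–answer pairs of both players, that satisfy:

- $\sum_{a,b}V_{xa,yb}=1$ for all questions $x,y$, including equal questions and questions of the same player;
- $V_{xa,yb}=0$ whenever $(x,y)$ is asked with positive probability and $(a,b)$ is rejected.

We claim that the value is $1$ if and only if $\delta$ vanishes somewhere on $\mathcal Q$.

If the value is $1$, take strategies (6) whose winning probabilities tend to one. The Gram matrices of the operators $K^{1/2}A_{xa}K^{1/2}$ are cpsd and have a limit point in $\mathcal Q$. By Lemma 2, $\delta$ vanishes there.

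Conversely, suppose the Gram matrices of a sequence of families $X_{xa}\succeq0$ tend to a point of $\mathcal Q$. Put $K_x=\sum_aX_{xa}$. The first constraint gives $\|K_x\|_2\to1$ and $\|K_x-K_y\|_2\to0$. Write $X_{xa}=K_x^{1/2}A_{xa}K_x^{1/2}$, with $A_{xa}\succeq0$ summing to $I$, and let $K$ be one of the $K_x$, normalized. The Schatten norm inequality

$$\|K_x^{1/2}-K^{1/2}\|_4^2\le\|K_x-K\|_2$$

of [19], with Hölder's inequality, gives $\|X_{xa}-K^{1/2}A_{xa}K^{1/2}\|_2\to0$. The strategies (6) therefore win with probability tending to one. This proves the claim.

Using (3) and finite nets, we could approximate $\min_{\mathcal Q}\delta$ to any accuracy. Whenever the value is below one, we could thus certify in finite time that $\mathcal Q$ is empty or that this minimum is positive. The non-halting Turing machines would be recursively enumerable, a contradiction. $\square$

## V. Examples

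### A. GMRF diffusion

With the shift normalized by $n$, the GMRF of [1] is $\mathbf x_n=a_0(\mathbf I-a\mathbf S_n/n)^{-1}\mathbf w_n$, where we take $|a|<1$. Its diffusion $\mathbf S_n\mathbf x_n/\sqrt n$ is the response (2) with $h(\lambda)=a_0\lambda/(1-a\lambda)$ on $[-1,1]$. Theorem 2 applies with $c=|a_0|$.

Take $a_0=1$ and $a=0$. For the Erdős–Rényi graphon $\mathbf W=0.4$ used in [1], the graphon filter has power $0.16$ and misses a further $0.24$. For the balanced two-block model with probabilities $0.8$ and $0.2$, it has power $0.34$ and misses $0.16$. These errors are the same along every sequence of simple graphs converging to the model.

### B. Filters with a corner

Let $h(\lambda)=\max(\lambda,0)$. In both models above, $\mathbf W(1-\mathbf W)$ is constant. The profile then has a positive semidefinite realization of rank one, so $\delta=0$. The limiting power can be any number in $[0.16,0.40]$ for the first model and any number in $[0.34,0.50]$ for the second.

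More generally, for every $p\in(0,1)$ and $\theta\in[0,1]$, there are quasirandom graphs of density $p$ with

$$s^-(\mathbf S_n)=\big(\theta\,p(1-p)+o(1)\big)n^2 .$$

Intermediate ranges also occur. Take $q\ge2$ equal blocks, with probability $p$ between blocks and no edges inside them. Ando and Lin [7] showed that a symmetric $q\times q$ block matrix with zero diagonal blocks has $s^-\ge\|\mathbf E\|_2^2/q$. A multiple of the adjacency matrix of the complete graph attains equality. Hence $\mathcal X(h,\mathbf W)=[\nu/q,\ \nu-\nu/q]$.

## VI. Conclusions

For Lipschitz filters vanishing at zero, the white-noise response of large simple graphs contains a component that the graphon filter omits. We found its law when $|h(\lambda)/\lambda|$ converges, characterized when its power is determined by the graphon, and found the full range of that power for filters with one-sided derivatives. This range is uncomputable in general, even for block models. We have not determined the full range for filters without one-sided derivatives, and the rounding construction gives no useful bound on graph size.

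## Appendix: Proof of Theorem 1

We superpose many copies of $\mathbf E$ on orthogonal subspaces. Lemma 3 makes the copies interfere, between any two cells of nodes, like a Walsh series whose signs we can choose. Lemma 4 chooses the signs so that the series is nearly two-valued. Finite sets carry the uniform probability measure unless stated otherwise, and $\chi_\eta(z)=(-1)^{\eta\cdot z}$.

### A. Unbiased bases with prescribed signs

**Lemma 3.** Fix $N\ge2$ and $d\ge1$, and let $r$ be a sufficiently large power of four. Let signs $\theta^{xy}_\eta$ be given for $1\le x<y\le N$ and $\eta\in\mathbb F_2^d\setminus\{0\}$. There are a finite set $\Omega$, vectors $v_\eta(x,\omega)\in\{\pm1\}^r$, and uniformly distributed maps $z_{xy}:\Omega^2\to\mathbb F_2^d$ such that:

(a) for each $x$, the functions $[v_\eta(x,\cdot)]_j$, over all $\eta$ and $j$, are orthonormal in $L_2(\Omega)$;

(b) for $x<y$,

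$$\langle v_\eta(x,\omega),v_\eta(y,\omega')\rangle=\sqrt r\;\theta^{xy}_\eta\,\chi_\eta\big(z_{xy}(\omega,\omega')\big).$$

*Proof.* Tensor products, taken over products of the sets $\Omega$, preserve (a), multiply the signs and add the maps $z_{xy}$. It therefore suffices to treat signs that equal $1$ except on one pair $\{x_0,y_0\}$, for every large $r=4^e$.

Let $\mathbb F=\mathbb F_{2^e}$ and $\psi(u)=(-1)^{\operatorname{Tr}u}$. We first choose $\mathbb F_2$-linear maps $A,B:\mathbb F_2^d\to\mathbb F$, with $B$ injective, such that the elements

$$A(\eta)^2/B(\eta),\qquad\eta\ne0, \tag{7}$$

are linearly independent over $\mathbb F_2$. To do so, regard the $2d$ coefficients of $A$ and $B$ as indeterminates. The denominators in (7) are distinct irreducible linear forms, and none divides a numerator. Every nonempty subsum therefore has a pole and is nonzero. The product of all the $B(\eta)$ and of the numerators of these subsums is a nonzero polynomial. It has a nonzero value over $\mathbb F$ once $2^e$ exceeds its degree.

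Choose distinct $t_1,\dots,t_N\in\mathbb F$. For $\kappa\in\mathbb F$ to be fixed, put $\kappa_x=\kappa\,\mathbb 1_{x=x_0}$ and $\kappa'_x=\mathbb 1_{x=y_0}$. Let $\Omega=\mathbb F\times\mathbb F\times\mathbb F_2^d$, and index coordinates by $(s,s')\in\mathbb F^2$. Define

$$[v_\eta(x,\omega)]_{s,s'}=\chi_\eta(\omega_3)\,\psi\Big(B(\eta)(t_xss'+\omega_1s+\omega_2s')+A(\eta)(\kappa_xs+\kappa'_xs')\Big).$$

As functions of $\omega$, these are distinct characters up to sign. This proves (a).

For (b), use the identity

$$\sum_{s,s'}\psi(\tau ss'+us+u's')=2^e\,\psi(uu'/\tau),\qquad\tau\ne0.$$

Write $\Delta$ for differences between the parameters of $(x,\omega)$ and $(y,\omega')$. The inner product equals

$$\sqrt r\,\chi_\eta(\Delta\omega_3)\;\psi\!\left(\frac{B(\eta)\Delta\omega_1\Delta\omega_2+A(\eta)(\Delta\omega_1\Delta\kappa'+\Delta\omega_2\Delta\kappa)}{\Delta t}\right)\psi\!\left(\frac{A(\eta)^2}{B(\eta)}\,\frac{\Delta\kappa\,\Delta\kappa'}{\Delta t}\right).$$

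The first two sign factors are characters in $\eta$. Their product is $\chi_\eta(z_{xy})$, and $z_{xy}$ is uniform because $\Delta\omega_3$ is uniform and independent of the other variables.

The last factor equals $1$ unless $\{x,y\}=\{x_0,y_0\}$, in which case $\Delta\kappa\,\Delta\kappa'=\kappa$. The elements (7) are independent and the trace form is nondegenerate. Hence $\kappa$ can be chosen to give every prescribed sign. $\square$

### B. Boolean functions with prescribed Fourier amplitudes

We use the Frankl–Rödl–Pippenger theorem in the following form [12]. Consider a sequence of $\varrho$-uniform hypergraphs, with $\varrho$ fixed, and numbers $\Gamma\to\infty$. Suppose all degrees are $O(\Gamma)$, all but an $o(1)$ fraction are $(1+o(1))\Gamma$, and every pair of vertices lies in $o(\Gamma)$ edges. Then some matching covers all but an $o(1)$ fraction of the vertices.

Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

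**Lemma 4.** Fix $p\in[0,1]$ and $\varepsilon>0$, and let $t$ be sufficiently large. Let $k_\beta$, $\beta\in\mathbb F_2^m\setminus\{0\}$, be i.i.d. with a fixed law within $\mathcal W_2$-distance $\varepsilon$ of $\mathcal N(0,p(1-p))$. Put $d=2m-t$ and write $\mathbb F_2^d=\mathbb F_2^{m-t}\times\mathbb F_2^m$. With probability tending to one as $m\to\infty$, there are $f:\mathbb F_2^d\to\{0,1\}$ and signs $\theta_{(\alpha,\beta)}$ such that

$$\Big\|f-p-2^{-d/2}\sum_{\alpha}\sum_{\beta\ne0}\theta_{(\alpha,\beta)}\,k_\beta\,\chi_{(\alpha,\beta)}\Big\|_{L_2}\le4\varepsilon. \tag{8}$$

*Proof.* *A template.* Let $F:\mathbb F_2^t\to\{0,1\}$ have independent Bernoulli($p$) values, and write $F=\sum_\xi\hat F(\xi)\chi_\xi$. Put $F_\xi=2^{t/2}\hat F(\xi)$ for the $\varrho=2^t-1$ nonzero frequencies.

All pairs of distinct $F_\xi$ have the same joint law. By the central limit theorem, it tends to that of two independent $\mathcal N(0,p(1-p))$ variables as $t\to\infty$. The empirical law of the $F_\xi$ therefore converges weakly in probability. Its second moment converges too, by Parseval's identity

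$$\sum_{\xi\ne0}F_\xi^2=2^t\hat F(0)\big(1-\hat F(0)\big). \tag{9}$$

For large $t\geq 2$, we can thus fix $F$ with $|\hat F(0)-p|\le\varepsilon$ and with empirical law within $\mathcal W_2$-distance $2\varepsilon$ of the law of $k_\beta$. We also require $\varrho\ge\varepsilon^{-2}$. By coupling, attach to each $\beta$ a uniform nonzero *color* $\xi_\beta$, so that the pairs $(k_\beta,\xi_\beta)$ are i.i.d. and $\mathbb E(k_\beta-F_{\xi_\beta})^2\le4\varepsilon^2$.

*A packing.* Form a $\varrho$-uniform hypergraph on $\mathbb F_2^m\setminus\{0\}$. Its edges are the sets of nonzero values of injective linear maps $\Lambda:\mathbb F_2^t\to\mathbb F_2^m$ such that $\Lambda\xi$ has color $\xi$ for every $\xi\ne0$.

Condition on the color of a vertex $\beta$. There are $(1+o(1))2^{m(t-1)}$ injective maps sending $\xi_\beta$ to $\beta$, and each gives an edge with probability $\varrho^{1-\varrho}$. Two such events are independent unless the images share another nonzero vector. This happens for an $O(2^{-m})$ fraction of pairs.

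By Chebyshev's and Markov's inequalities, with probability tending to one, all but an $o(1)$ fraction of the degrees are $(1+o(1))\Gamma$, where $\Gamma=\varrho^{1-\varrho}2^{m(t-1)}$. Every degree is at most $2^{m(t-1)}=O(\Gamma)$. Two vertices lie in at most $2^{m(t-2)}=o(\Gamma)$ edges, since distinct nonzero colors are linearly independent.

There is therefore a matching with $(1-o(1))2^m/\varrho\ge2^{m-t}$ edges. Select $2^{m-t}$ of them and index their maps as $\Lambda_{z_1}$, $z_1\in\mathbb F_2^{m-t}$.

*The function.* Set $f(z_1,z_2)=F(\Lambda_{z_1}^{\mathsf T}z_2)$. Then $\hat f(\alpha,0)=\hat F(0)\mathbb 1_{\alpha=0}$. If $\beta\ne0$ lies in the selected edge indexed by $z_1$, then

$$\hat f(\alpha,\beta)=2^{-d/2}\chi_\alpha(z_1)F_{\xi_\beta},$$

and we take $\theta_{(\alpha,\beta)}=\chi_\alpha(z_1)$. If $\beta$ is uncovered, $\hat f(\alpha,\beta)=0$ and the sign is arbitrary. The left side of (8) is at most

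$$|\hat F(0)-p|+\Big(2^{-m}\sum_{\beta\ne0}(k_\beta-F_{\xi_\beta})^2\Big)^{1/2}+\Big(2^{-m}\sum_{\beta\text{ uncovered}}F_{\xi_\beta}^2\Big)^{1/2}.$$

The first two terms total at most $3\varepsilon+o(1)$, by the law of large numbers. Each color has $2^m(\varrho^{-1}-2^{-t}+o(1))$ uncovered vertices. By (9), the last term is at most $(4\varrho)^{-1/2}+o(1)\le\varepsilon/2+o(1)$. $\square$

### C. Assembly

Fix $\varepsilon\in(0,1)$. It suffices to achieve distance $O(\varepsilon)$ in Theorem 1 for every large $M$. We choose parameters in the order $R,t,N_0,m,r$.

*Step 1: a Gaussian model of $\mathbf E$.* Split each block $I_a$ into $N_0$ cells of equal measure. Label the $N=qN_0$ cells by $x$, and let $a(x)$ be the block containing $x$. Let $g_{x,1},\dots,g_{x,R}$ be centered Gaussian vectors supported on the coordinates of block $a(x)$ of $\mathbf E$, with covariance $\mu_{a(x)}^{-1}I$ there. All these vectors are independent. Define

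$$k(x,y)=R^{-1/2}\sum_{s=1}^R\langle g_{x,s},\mathbf E\,g_{y,s}\rangle .$$

For $x\ne y$ in blocks $a,b$, the summands are i.i.d. and centered, with variance

$$\|\mathbf E_{ab}\|_2^2/(\mu_a\mu_b)=p_{ab}(1-p_{ab}).$$

By the central limit theorem, there is $R_0\ge\varepsilon^{-2}$ such that these laws satisfy the hypothesis of Lemma 4 for all $R\ge R_0$. Choose $t$ large enough for every $p_{ab}$. The parameters $N_0$ and $m$ will be chosen to work for all integers $R\in[R_0,4R_0]$.

Let $T_k$ be the integral operator with kernel $k$ on functions that are constant on cells. Then $T_k=G\mathbf E^{[R]}G^*$, where $G$ sends $(u_s)_{s\le R}$ to the function $x\mapsto\sum_s\langle g_{x,s},u_s\rangle$. The matrix $G^*G$ is a sample covariance of fixed size. It tends to $I$ in all moments as $N_0\to\infty$.

The nonzero spectrum of $T_k$ is that of $(G^*G)^{1/2}\mathbf E^{[R]}(G^*G)^{1/2}$. We can therefore fix $N_0\ge\varepsilon^{-2}$ such that

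$$\mathbb E\operatorname{dist}(T_k,\mathbf E^{[R]})^2<\varepsilon^2,\qquad \sum_x\Big(\frac{\mu_{a(x)}}{N_0}\Big)^2\,\mathbb E\,k(x,x)^2<\varepsilon^2 . \tag{10}$$

*Step 2: choosing signs.* Take independent copies $k_\beta$ of $k$, for $\beta\in\mathbb F_2^m\setminus\{0\}$. For large $m$, with positive probability, both of the following hold:

- the bounds (10) remain true with $\mathbb E$ replaced by $2^{-m}\sum_\beta$;
- for every $x<y$, Lemma 4 applied to $(k_\beta(x,y))_\beta$ yields a function $f_{xy}$ and signs $\theta^{xy}_\eta$.

Fix such an outcome, with $2^{-m}\le\varepsilon$. Apply Lemma 3 to these signs, assigning arbitrary signs to the unused frequencies $(\alpha,0)$. Split each cell into equal pieces indexed by $\Omega$. Define the symmetric kernel

$$X\big((x,\omega),(y,\omega')\big)=(r2^d)^{-1/2}\sum_{\eta=(\alpha,\beta),\ \beta\ne0}k_\beta(x,y)\,\langle v_\eta(x,\omega),v_\eta(y,\omega')\rangle .$$

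*Step 3: the entries of $X$.* For $x<y$, define $\mathbf U\big((x,\omega),(y,\omega')\big)=f_{xy}(z_{xy}(\omega,\omega'))$. Extend it symmetrically, and set it to zero when $x=y$. This is a $\{0,1\}$-valued graphon.

On each pair of distinct cells, Lemma 3(b) and (8) show that $X$ differs from $\mathbf U-\mathbf W$ by at most $4\varepsilon$ in root mean square. On a diagonal cell, Lemma 3(a) shows that the mean square of $X$ is $2^{-m}\sum_\beta k_\beta(x,x)^2$. The diagonal cells have total measure at most $1/N_0$. With the second bound in (10), this gives

$$\|T_{\mathbf U}-T_{\mathbf W}-T_X\|_2\le6\varepsilon. \tag{11}$$

*Step 4: the spectrum of $X$.* By Lemma 3(a), the maps $\phi\mapsto\phi(x)[v_\eta(x,\omega)]_j$ are isometries on the functions constant on cells, with mutually orthogonal ranges. Apart from a zero summand, $T_X$ is therefore the direct sum of $r2^{m-t}$ copies of each $(r2^d)^{-1/2}T_{k_\beta}$.

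Put $M_0=Rr2^{m-t}(2^m-1)$. Subadditivity gives

$$\operatorname{dist}\big(T_X,\sqrt{1-2^{-m}}\;\mathbf E^{[M_0]}\big)^2\le2^{-m}\sum_\beta\operatorname{dist}(T_{k_\beta},\mathbf E^{[R]})^2<\varepsilon^2 .$$

Together with (11) and $\|\mathbf E\|_2\le1$, this yields $\operatorname{dist}(T_{\mathbf U}-T_{\mathbf W},\mathbf E^{[M_0]})\le8\varepsilon$.

Finally, $r$ may be any large power of four and $R$ any integer in $[R_0,4R_0]$. For every large $M$, we can thus arrange $M_0\le M\le(1+1/R_0)M_0$. Matching $M_0$ of the copies gives

$$\operatorname{dist}(\mathbf E^{[M_0]},\mathbf E^{[M]})^2\le2\big(1-\sqrt{M_0/M}\big)\|\mathbf E\|_2^2\le\varepsilon^2 .$$

Hence $\operatorname{dist}(T_{\mathbf U}-T_{\mathbf W},\mathbf E^{[M]})\le9\varepsilon$, which proves Theorem 1. $\square$
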